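\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\rk}{\mathfrak{r}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmin}{h_{\min}}
\renewcommand{\hat}{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{exe}{Example}

\title{A short proof of the variable bandwidth rates\\ for densities with irregularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Duval and Schmisser on the $L_p$-risk of a variable bandwidth kernel estimator of a piecewise H\"older density. One argument covers every $p\ge1$ and any number of irregularities. It calls on no moment or concentration theorem and gives an explicit constant. Its main point is that the point-wise risk, divided by the target rate, is dominated by a single function which does not depend on $p$ and whose integral is bounded. The same tools then shorten the analysis of the associated Lepski-type bandwidth selector.
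\end{abstract}

\section{Introduction}

\subsection{Context and motivations}

A single jump in a density, or in one of its derivatives, can slow down a kernel estimator with constant bandwidth (see van Eeden \cite{Eeden}, Cline and Hart \cite{CH}). Estimators whose resolution varies in space can avoid this loss. Hall and Patil \cite{HP} show this for the $L_2$-risk of nonlinear wavelet estimators. Lepski \textit{et al.} \cite{LMS} obtain spatial adaptation with locally selected kernel bandwidths, and Gach \textit{et al.} \cite{GNS} study a related rule for histograms.

\medskip
Duval and Schmisser \cite{DS} consider a density with H\"older regularity $\beta\ge0$ globally and $\alpha>\beta$ between finitely many points. Their bandwidth $h_0(x)$ is the distance from $x$ to these points, truncated from above and from below. Their main result \cite[Theorem 1]{DS} is that, on a compact interval $I_0$ and for all $p\ge1$,
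\begin{equation}\label{eq:DS}
\E\Big[\int_{I_0}|\hat f_{h_0(x)}(x)-f(x)|^p\rmd x\Big]\le C\Big(n^{-\frac{p\beta+1}{2\beta+1}}+\frac{\log n}{n}\one_{p=2}+n^{-\frac{p\alpha}{2\alpha+1}}\Big).
\end{equation}
We know of no proof other than theirs. It bounds the stochastic error by Rosenthal's inequality for $p\ge2$ and by a separate concavity argument for $p<2$. It then integrates over three zones around an irregularity. The integral over the middle zone takes different forms for $p<2$, $p=2$ and $p>2$, and has to be compared with the other two.

\medskip
We prove \eqref{eq:DS} for the same estimator under the same assumptions, with two simplifications.
\begin{itemize}
\item Rosenthal's inequality is not needed. Since $nh_0$ is bounded from below, the normalised summands are bounded, and $e^u\le1+u+u^2$ controls all moments at once.
\item There are no cases in $p$ and no rates to compare. We multiply the point-wise bound by a fixed power of the bandwidth. The product is a monomial in the bandwidth, and its values at the two extreme bandwidths are exactly the two power terms of \eqref{eq:DS}. One integral remains. It does not involve $p$, and it handles all the irregularities together, however close they are.
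\end{itemize}
The bias is bounded by Taylor's formula, as in \cite{DS,Tsyb}. The exponential estimate is classical: it is a crude form of the first step in the proof of Bernstein's inequality (see \cite[Chapter 2]{BLM}). Our power of the bandwidth corresponds to the value of $p$ at which the two rates coincide. Such critical exponents are familiar for Besov and Sobolev balls \cite{DJKP,LMS}, and deducing the other losses from the critical one is a known device in that setting (see Nemirovski \cite{Nem}). Our contribution is its use on the bandwidth $h_0$. None of these references is needed to check the proofs.

\medskip
Section \ref{sec:kernel} sets the notation and proves the two elementary bounds we use. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:adapt} is a complement, which applies the same tools to the adaptive estimator of \cite{DS}; its proofs are in Section \ref{sec:prf}. We do not revisit the lower bound of \cite{DS} or its classes with unbounded derivatives.

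\subsection{Kernel estimators}\label{sec:kernel}

Let $X_1,\dots,X_n$ be independent with common density $f$. The kernel is subject to the following assumption.
\begin{itemize}
\item[($\mathcal A$0)] $K$ is bounded, symmetric and vanishes outside $[-1,1]$. It satisfies $\int K=1$ and, for some integer $\rk\ge1$, $\int u^kK(u)\rmd u=0$ for $1\le k\le\rk-1$.
\end{itemize}
For $0<h\le1$ set
\[
K_h(u)=\frac1hK\Big(\frac uh\Big),\qquad \hat f_h(x)=\frac1n\sum_{i=1}^nK_h(X_i-x),\qquad f_h(x)=\E[\hat f_h(x)].
\]

\noindent\textbf{Notations.} We write $\|\cdot\|_{p,I}$ for the norm of $L_p(I)$ and $|I|$ for the length of $I$. For $s>0$, $\lfloor s\rfloor$ is the largest integer strictly below $s$, and we set $\lfloor0\rfloor=0$. For a bounded measurable $g$, put
\[
S(g)=\sum_{i=1}^n\big(g(X_i)-\E[g(X_i)]\big).
\]
Constants denoted by $C$ do not depend on $n$ or $x$ and may differ between occurrences.

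\medskip
Suppose that $|g|\le1$ and let $Y=g(X_1)$. We have $e^u\le1+u+u^2$ on $[-1,1]$ and $1+u\le e^u$ on $\R$. By independence,
\begin{equation}\label{eq:exp}
\E\big[e^{S(g)}\big]\le e^{-n\E[Y]}\big(1+\E[Y]+\E[Y^2]\big)^n\le e^{n\E[g^2(X_1)]}.
\end{equation}

\begin{defi}[H\"older space]
Let $s\ge0$, $L,M>0$, and let $I$ be an interval. The set $\Sigma(s,L,M,I)$ consists of the functions that are bounded by $M$ on $I$, are $\ell=\lfloor s\rfloor$ times differentiable there, and satisfy $|f^{(\ell)}(y)-f^{(\ell)}(z)|\le L|y-z|^{s-\ell}$ for $y,z\in I$ with $|y-z|\le1$. For $s=0$ the last condition reads $|f(y)-f(z)|\le L$.
\end{defi}

Suppose that $f\in\Sigma(s,L,M,]x-h,x+h[)$ with $0\le s\le\rk$, and let $P$ be its Taylor polynomial of order $\lfloor s\rfloor\le\rk-1$ at $x$. Then $|f(y)-P(y)|\le Lh^s$ for $|y-x|<h$, by the definition if $s\le1$ and by the Taylor--Lagrange formula otherwise. Since $\int K(u)P(x+uh)\rmd u=f(x)$ by ($\mathcal A$0),
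\begin{equation}\label{eq:bias}
|f_h(x)-f(x)|=\Big|\int_{-1}^1K(u)\,(f-P)(x+uh)\rmd u\Big|\le L\|K\|_1h^s.
\end{equation}

\section{Rates on piecewise H\"older functions}\label{sec:main}

From now on $I=]a,b[$ with $-\infty\le a<b\le\infty$, and $I_0\subset[a+1,b-1]$ is a compact interval. Thus $]x-h,x+h[\,\subset I$ for $x\in I_0$ and $h\le1$.

\begin{defi}[Piecewise H\"older space]
Let $\x=(x_1,\dots,x_m)$ with $a=x_0<x_1<\dots<x_m<x_{m+1}=b$. We write $f\in\Sigma_\pw(\x,\alpha,L,M,I)$ if $f\in\Sigma(\alpha,L,M,]x_i,x_{i+1}[)$ for $0\le i\le m$.
\end{defi}

Let $0\le\beta<\alpha$ and $\kappa>0$, and suppose that $N:=\kappa n\ge1$. Put $\delta_s=N^{-1/(2s+1)}$, so that $1/N\le\delta_\beta\le\delta_\alpha\le1$. The three lines defining the bandwidth in \cite[Equation (1)]{DS}, read with the nearest $x_i$, amount to
\begin{equation}\label{eq:h0}
h_0(x)=\big(d(x)\vee\delta_\beta\big)\wedge\delta_\alpha,\qquad d(x)=\min_{1\le i\le m}|x-x_i|.
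\end{equation}
The value of $\kappa$ chosen there is $\kappa_0=L^2\|K\|_1^2/(M\|K\|_2^2)$. We allow any value.

\begin{thm}\label{thm:main}
Assume \textup{($\mathcal A$0)} and $0\le\beta<\alpha\le\rk$. Let $f$ be a density in $\Sigma_\pw(\x,\alpha,L,M,I)\cap\Sigma(\beta,L,M,I)$, and set $B=\max\{L\|K\|_1,\ \sqrt{\kappa M}\|K\|_2,\ \kappa\|K\|_\infty\}$. For all $p\ge1$ and $N=\kappa n\ge1$,
\[
\E\big[\|\hat f_{h_0}-f\|_{p,I_0}^p\big]\le2e^2(pB)^p\Big(|I_0|+2m\,\frac{2\alpha+1}{2\beta+1}\Big)R,
\qquad\text{where}\quad R=N^{-\frac{p\beta+1}{2\beta+1}}\vee N^{-\frac{p\alpha}{2\alpha+1}}.
\]
\end{thm}

Taking $\kappa=\kappa_0$ gives \eqref{eq:DS}. The logarithmic term never arises in our proof. This does not change the rate, as that term is dominated by the last one in \eqref{eq:DS}.

\begin{rmk}
Three points concern the comparison with the statement printed in \cite{DS}.
\begin{itemize}
\item The normalisation of the kernel is written $\|K\|_1=1$ there. What the proof uses, and what kernels of order greater than two require, is $\int K=1$.
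\item The dependence of $C$ on $m$ and $|I_0|$ is not listed there, but it is present in the proof and cannot be dropped in general. A fine enough subdivision forces $h_0\equiv\delta_\beta$, and hence a variance of order $n^{-2\beta/(2\beta+1)}$. Also, $\hat f_{h_0}$ vanishes outside a set of measure $2n$, so its $L_1$-risk for the uniform density on $I_0$ is at least $1-2n/|I_0|$.
\item If $\kappa n<1$, the bandwidth of \cite{DS} exceeds $1$, which is excluded there by convention. The bound \eqref{eq:DS} is trivial in that case anyway, since $n<1/\kappa$ and $|\hat f_{h_0}-f|\le\|K\|_\infty+M$ on $I_0$.
\end{itemize}
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\sigma(h)=B/\sqrt{Nh}$, and note that $\sigma(\delta_s)=B\delta_s^s$.

\smallskip\noindent\emph{Point-wise risk.}
Fix $x\in I_0$ and write $h=h_0(x)$. By \eqref{eq:h0}, either $h=\delta_\beta$ or $h\le d(x)\wedge\delta_\alpha$. Taking $s=\beta$ or $s=\alpha$ accordingly, we have
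\begin{equation}\label{eq:window}
h\le\delta_s\qquad\text{and}\qquad f\in\Sigma(s,L,M,]x-h,x+h[).
\end{equation}
So \eqref{eq:bias} gives $|f_h(x)-f(x)|\le B\delta_s^s=\sigma(\delta_s)\le\sigma(h)$.

Next, $(\hat f_h(x)-f_h(x))/\sigma(h)=S(g)$ with $g=K_h(\cdot-x)/(n\sigma(h))$. Since $Nh\ge1$ and $f\le M$ on $I$,
\[
|g|\le\frac{\kappa\|K\|_\infty}{B\sqrt{Nh}}\le1,\qquad n\E[g^2(X_1)]\le\frac{M\|K\|_2^2}{nh\,\sigma^2(h)}=\frac{\kappa M\|K\|_2^2}{B^2}\le1.
\]
Applying \eqref{eq:exp} to $g$ and $-g$ yields $\E[e^{|S(g)|}]\le2e$. As $z^p\le p^pe^z$ for $z\ge0$,
\begin{equation}\label{eq:point}
\E\big[|\hat f_h(x)-f(x)|^p\big]\le\sigma^p(h)\,\E\big[(1+|S(g)|)^p\big]\le2e^2p^p\sigma^p(h).
\end{equation}

\noindent\emph{Integration.}
Let $q=\frac{2\alpha+1}{2(\alpha-\beta)}>1$, which is chosen so that $(\delta_\beta/\delta_\alpha)^q=\delta_\beta$. The function $t\mapsto\sigma^p(t)(t/\delta_\alpha)^q$ is a constant times a power of $t$, hence monotone. Its values at $\delta_\beta$ and $\delta_\alpha$ are $B^p\delta_\beta^{p\beta+1}$ and $B^p\delta_\alpha^{p\alpha}$, and the larger of these is $B^pR$. Therefore
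\[
\sigma^p(h_0(x))\le B^pR\,\big(\delta_\alpha/h_0(x)\big)^q.
\]
Now $h_0(x)$ is equal to $\delta_\alpha$ or to one of the $m$ numbers $|x-x_i|\vee\delta_\beta$, and
\[
\int_\R\Big(\frac{\delta_\alpha}{|t|\vee\delta_\beta}\Big)^q\rmd t=\frac{2q}{q-1}\,\delta_\beta\Big(\frac{\delta_\alpha}{\delta_\beta}\Big)^q=\frac{2q}{q-1}=2\,\frac{2\alpha+1}{2\beta+1}.
\]
It follows that
\begin{equation}\label{eq:int}
\int_{I_0}\sigma^p(h_0(x))\rmd x\le B^pR\,\Big(|I_0|+2m\,\frac{2\alpha+1}{2\beta+1}\Big).
\end{equation}
Integrating \eqref{eq:point} over $I_0$ completes the proof.
\end{proof}

\begin{exe}\label{ex:unif}\textbf{Uniform distribution.}
The density $f=\frac12\one_{[0,2]}$ satisfies the assumptions with $I=\R$, $\x=(0,2)$, $L=M=\frac12$, $\beta=0$ and any $0<\alpha\le\rk$. The rate is $n^{-1}\vee n^{-p\alpha/(2\alpha+1)}$. As for any $\alpha$ and $\beta$, the two terms coincide at $p=2q$, which here equals $2+1/\alpha$.
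\end{exe}

\section{Spatial adaptation}\label{sec:adapt}

We recall the selection rule of \cite[Section 3]{DS}, which is modelled on \cite{LMS} and does not use $\alpha$, $\beta$, $L$ or $\x$. Fix $1<\rho\le2$ and, for $n$ large, let
\[
\mathcal H_n=\{\rho^{-j}:0\le j\le J\},\qquad J=\lfloor\log_\rho(n/\log^3n)\rfloor.
\]
The smallest element $\hmin$ of this grid satisfies $\log^3n\le n\hmin\le\rho\log^3n$. Given $D_1\ge1$ and $D_2>0$, set
\[
v(h)=\sqrt{M/n}\,\|K_h\|_2,\qquad v(h,\eta)=\sqrt{M/n}\,\|K_h-K_\eta\|_2,\qquad\lambda(h)=1\vee\sqrt{D_2\log(1/h)},
\]
and let $w(h)=v(h)\lambda(h)$, a decreasing function of $h$. With $h$ and $\eta$ ranging over $\mathcal H_n$, the selected bandwidth and its deterministic benchmark are
\begin{align*}
\hat h_n(x)&=\max\big\{h:\ |\hat f_h(x)-\hat f_\eta(x)|\le2D_1w(h)+v(h,\eta)\lambda(\eta)\ \text{ for all }\eta<h\big\},\\
h_n^*(x)&=\max\big\{h:\ |f_\eta(x)-f(x)|\le D_1w(h)\ \text{ for all }\eta\le h\big\}.
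\end{align*}
The first set always contains $\hmin$. The second may be empty, in which case $h_n^*(x)$ is undefined.

\begin{thm}\label{thm:adapt}
Assume \textup{($\mathcal A$0)}, $p\ge1$ and $D_2>2p$. Let $f$ be a density bounded by $M$ on $I$. There are $C$ and $n_0$, depending only on $(p,\rho,D_1,D_2,M,K)$, such that for $n\ge n_0$ and every $x\in I_0$ at which $h_n^*(x)$ is defined,
\[
\E\big[|\hat f_{\hat h_n(x)}(x)-f(x)|^p\big]\le C\,w^p(h_n^*(x)).
\]
\end{thm}

Since $\lambda\le C\sqrt{\log n}$ on $\mathcal H_n$, this contains \cite[Theorem 4]{DS}, which assumes $D_2>4p$. The deterministic part of the proof is Lepski's argument, as in \cite{LMS,DS}. In the probabilistic part, \eqref{eq:exp} replaces the combination of the Bernstein, Rosenthal and Cauchy--Schwarz inequalities.

\begin{cor}[Rates of convergence]\label{cor}
Let $K$ and $f$ be as in Theorem \ref{thm:main}, $p\ge1$ and $D_2>2p$. For $n$ large enough,
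\[
\E\big[\|\hat f_{\hat h_n}-f\|_{p,I_0}^p\big]\le C(\log n)^{\frac p2}\Big(n^{-\frac{p\beta+1}{2\beta+1}}+n^{-\frac{p\alpha}{2\alpha+1}}\Big)+C\,\frac{\log^3n}{n}\,\one_{\beta=0}.
\]
For the density of Example \ref{ex:unif} and $I_0=[0,1]$, the left-hand side is at least $c\log^3(n)/n$ for some $c>0$ and all large $n$.
\end{cor}

The last term in the upper bound does not appear in \cite[Corollary 1]{DS}. It is absorbed by the others unless $\beta=0$ and $2+1/\alpha\le p<6$. In that range the second assertion shows that it has to be added. The reason is that the grid stops at $\hmin$, whereas $h_0$ is of order $1/n$ near a jump.

\section{Proofs of the adaptive results}\label{sec:prf}

\subsection{Proof of Theorem \ref{thm:adapt}}

We omit $x$ and the index $n$ of $\hat h_n$ and $h_n^*$. All bandwidths belong to $\mathcal H_n$. For $\eta<h$ we have $v(h)\le\rho^{-1/2}v(\eta)$, so the triangle inequality in $L_2$ gives
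\begin{equation}\label{eq:v}
(1-\rho^{-1/2})\,v(\eta)\le v(h,\eta)\le2v(\eta).
\end{equation}
Let $\xi_h=\hat f_h-f_h$ and $U_h=\xi_h/v(h)$. For $\eta\le h<1$ let $V_{h,\eta}=(\xi_{\rho h}-\xi_\eta)/v(\rho h,\eta)$. We claim that
\begin{equation}\label{eq:det}
|\hat f_{\hat h}-f|\le(3D_1+2)\,w(h^*)+|\xi_{h^*}|+T,\qquad T:=\max_{\eta\le h<1}|\xi_h|\,\one_{\{|V_{h,\eta}|>\lambda(\eta)\}}.
\end{equation}
If $\hat h\ge h^*$, the definition of $\hat h$ and \eqref{eq:v} give $|\hat f_{\hat h}-\hat f_{h^*}|\le(2D_1+2)w(h^*)$. Together with $|\hat f_{h^*}-f|\le D_1w(h^*)+|\xi_{h^*}|$, this gives \eqref{eq:det}. If $\hat h=h<h^*$, the bandwidth $\rho h\le h^*$ was rejected, so for some $\eta\le h$,
\[
|\hat f_{\rho h}-\hat f_\eta|>2D_1w(\rho h)+v(\rho h,\eta)\lambda(\eta).
\]
Since $|f_{\rho h}-f_\eta|\le2D_1w(h^*)\le2D_1w(\rho h)$, this forces $|V_{h,\eta}|>\lambda(\eta)$. Hence $|\hat f_h-f|\le D_1w(h^*)+T$, and \eqref{eq:det} holds again.

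Each of the variables $U_h$ and $V_{h,\eta}$ is of the form $S(g)$ with $n\E[g^2(X_1)]\le1$. By \eqref{eq:v}, these functions satisfy $|g|\le C(n\hmin)^{-1/2}\le C(\log n)^{-3/2}$. Write $\lambda=\lambda(\eta)\le C\sqrt{\log n}$. For $n\ge n_0$ we may thus apply \eqref{eq:exp} to $\pm U_h$, and also to the four variables $\pm U_h\pm\frac\lambda2V_{h,\eta}$, for which $n\E[g^2(X_1)]\le(1+\lambda/2)^2$. Using $z^p\le p^pe^z$ we obtain
\begin{equation}\label{eq:xi}
\E[|\xi_h|^p]\le2e\,p^pv^p(h)
\end{equation}
and
\[
\E\big[|U_h|^p\one_{\{|V_{h,\eta}|>\lambda\}}\big]\le p^pe^{-\lambda^2/2}\,\E\big[e^{|U_h|+\frac\lambda2|V_{h,\eta}|}\big]\le4p^pe^{1+\lambda-\lambda^2/4}.
\]
For $\eta=\rho^{-j}$ there are $j$ bandwidths with $\eta\le h<1$, and each has $v(h)\le\rho^{j/2}v(1)$. Moreover $e^{-\lambda^2/4}\le\rho^{-jD_2/4}$ and $\lambda\le1+\sqrt{jD_2\log\rho}$. Bounding the maximum in $T^p$ by a sum,
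\[
\E[T^p]\le4e^2p^p\,v^p(1)\sum_{j\ge1}j\,\rho^{-j(D_2-2p)/4}\,e^{\sqrt{jD_2\log\rho}}\le Cv^p(1)\le Cw^p(h^*),
\]
where the series converges because $D_2>2p$. Combining this with \eqref{eq:det} and \eqref{eq:xi} proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor}}

Take $\kappa=\kappa_0$ in \eqref{eq:h0}, so that $v(t)=L\|K\|_1/\sqrt{Nt}\le\sigma(t)$ for $0<t\le1$. Suppose first that $h_0(x)\ge\hmin$. Let $h$ be the largest element of $\mathcal H_n$ not exceeding $h_0(x)$, and let $s$ be associated with $h_0(x)$ as in \eqref{eq:window}. For all $\eta\le h$, \eqref{eq:bias} gives
\[
|f_\eta(x)-f(x)|\le L\|K\|_1\delta_s^s=v(\delta_s)\le D_1w(h).
\]
So $h_n^*(x)$ is defined and $h_n^*(x)\ge h\ge h_0(x)/\rho$. By Theorem \ref{thm:adapt}, the risk at $x$ is at most $C(\log n)^{p/2}\sigma^p(h_0(x))$. By \eqref{eq:int}, these points contribute at most $C(\log n)^{p/2}R$.

For large $n$ the remaining set $\{h_0<\hmin\}$ is empty if $\beta>0$. If $\beta=0$ it is contained in $\{d<\hmin\}$, which has measure at most $2m\hmin$. Summing \eqref{eq:xi} over the geometric grid gives, uniformly in $x\in I_0$,
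\begin{equation}\label{eq:max}
\E\Big[\max_{h\in\mathcal H_n}|\xi_h(x)|^p\Big]\le Cv^p(\hmin)\longrightarrow0.
\end{equation}
As $|f_h-f|\le M(1+\|K\|_1)$ on $I_0$, the point-wise risk is bounded. The remaining set therefore contributes at most $C\hmin\le C\log^3(n)/n$, and the upper bound follows.

Finally let $f=\frac12\one_{[0,2]}$ and $0<x\le\hmin/(4\|K\|_\infty)$. Note that $x\le\hmin/2$, since $\|K\|_\infty\ge\frac12$. By the symmetry of $K$, every $h\in\mathcal H_n$ satisfies
\[
f_h(x)=\frac12\int_{-x/h}^1K(u)\rmd u\le\frac12\Big(\frac12+\frac14\Big)=f(x)-\frac18.
\]
Hence $|\hat f_{\hat h_n(x)}(x)-f(x)|\ge\frac18-\max_h|\xi_h(x)|$. By \eqref{eq:max} and Minkowski's inequality, the risk at each such $x$ is at least $16^{-p}$ for large $n$. Integrating over these $x$ gives the lower bound.\qed

\end{document}
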